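# FLUCTUATIONS OF THE EMPIRICAL CORRELATION INTEGRAL AND THE PRICE OF THE MAX METRIC

Claude

*Autonomous unpublished manuscript*

## Abstract

Serinko proved that the Grassberger–Procaccia empirical correlation integral of an ergodic system in $\mathbb R^d$ with the max metric converges almost surely. Ergodicity gives no rate, but one may ask for a bound, valid for all systems, on the number of times the graph of the empirical integral crosses a fixed box $[r,s]\times[a,b]$. For $r<s<2r$, the answer is shown to depend on the metric. The worst-case expected number of crossings is bounded independently of $d$ for each $\ell_p$ metric with $1\le p<\infty$, whereas for the max metric it is at least of order $\sqrt d$. It is at most of order $d$ for every norm, and some norms attain this order. The exact order for the max metric is left open. At a single radius, $r=s$, a universal exponential tail bound holds on the line. In dimension two or more, for every norm and $1/2<a<b<3/4$, no universal bound exists. For bounded data and fixed radii, the least square estimators of correlation dimension and the moment estimators of positive order show the same split between one and two dimensions.

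**Keywords:** *correlation dimension, upcrossing inequality, ergodic theorem, U-statistics, differences of convex functions.*

**Short Title:** *Fluctuations of Correlation Integrals*

# 1 Introduction

Let $x_0,x_1,\ldots$ be a stationary sequence in a finite-dimensional real normed space $X$. It may be an orbit of a measure preserving transformation, or the image of an orbit under a measurable map. The *correlation integral* [9] of a probability measure $\mu$ and its empirical version are

$$C(r;\mu)=\mu\times\mu\{(x,y):\|x-y\|\le r\},\qquad C_n(r)=C(r;\mu_n),\qquad \mu_n=\frac1n\sum_{k<n}\delta_{x_k}. \tag{1}$$

A *box* is a set $R=[r,s]\times[a,b]$ with $0<r\le s$ and $0<a<b<1$. Let $N_R$ be the supremum of those $k$ for which there are times $m_1<n_1<\cdots<m_k<n_k$ with

$$C_{m_i}(s)\le a,\qquad C_{n_i}(r)\ge b,\qquad i=1,\ldots,k. \tag{2}$$

Thus $N_R$ counts the passages of the graph of $C_n$ from below $R$ to above it. Let $\mathcal N_R(X)$ be the supremum of $EN_R$ over all stationary ergodic sequences in $X$. Write $\ell_p^d$ for $\mathbb R^d$ with the $\ell_p$ norm, so that $\ell_\infty^d$ carries the max metric.

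**Theorem 1** *Let $R$ be a box with $r<s$.*

1. *For $1\le p<\infty$ there is $K=K(R,p)$ such that, for every $d$, every stationary sequence in $\ell_p^d$ satisfies $P(N_R\ge k)\le Ke^{-k/K}$.*
2. *There is $K=K(R)$ such that every stationary sequence in every $d$-dimensional normed space satisfies $P(N_R\ge k)\le Ke^{-k/(Kd)}$.*
3. *If also $s<2r$, there is $c=c(R)>0$ such that for all sufficiently large $d$,*
$$\mathcal N_R(\ell_\infty^d)\ge c\sqrt d, \tag{3}$$
*and $\mathcal N_R(X)\ge cd$ for some $d$-dimensional normed space $X$.*

Serinko [18] showed that $\sup_r|C_n(r)-C(r;\mu)|\to0$ almost surely for ergodic sequences in $\ell_\infty^d$ with marginal $\mu$. He chose the max metric for computational reasons, remarking that the choice costs nothing because it leaves the correlation dimension unchanged. Theorem 1 finds a cost in the approach to the limit. For boxes with $r<s<2r$, the max metric is the only $\ell_p$ metric without a dimension-free crossing bound. The order $d$ in part 2 is optimal over all norms. For the max metric itself, the gap between $\sqrt d$ and $d$ is not closed here.

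The usual estimators of dimension evaluate $C_n$ at fixed radii, which corresponds to boxes of zero width. Here Serinko's theorem can be strengthened on the line and in no higher dimension.

**Theorem 2** *Let $R$ be a box with $r=s$.*

1. *There is $K$, depending only on $b-a$, such that every real stationary sequence satisfies $P(N_R\ge k)\le Ke^{-k/K}$.*
2. *If $\dim X\ge2$, there is a compactly supported probability measure $\mu$ on $X$ with the following property. For every $k$ and $0<\eta<1/2$ there are a stationary ergodic sequence with marginal $\mu$ and times $m_1<n_1<\cdots<m_k<n_k$ such that, with probability at least $1-\eta$,*
$$C_{m_i}(r)\le\tfrac12+\eta,\qquad C_{n_i}(r)\ge\tfrac34-\eta,\qquad i=1,\ldots,k, \tag{4}$$
*and at each of these $2k$ times $n$,*
$$|C_n(t)-\tfrac12|\le\eta\qquad\text{for }\eta r\le t\le(1-\eta)r. \tag{5}$$
*In particular, if $1/2<a<b<3/4$, the supremum of $P(N_R\ge k)$ over these sequences equals $1$ for every $k$.*

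Convergence of $C_n(r)$ at continuity points is due to Pesin [16]; see [1, 7] for general U-statistics. These results, like those of [18], are qualitative, and even ergodic averages have no universal rate [14]. Averages do satisfy universal upcrossing inequalities, proved by Bishop [5], Ivanov [11], and Kalikow and Weiss [13]. The closest earlier results are Hochman's exponential inequality for subadditive processes [10] and the fluctuation bounds of Avigad and Rute [3] in uniformly convex spaces. The case $p\le2$ of Theorem 1, part 1, can be deduced from [10], because $\exp(-\|x\|_p^p)$ is then positive definite [17]. That argument fails for $p>2$ and for the discontinuous kernel of Theorem 2. The remaining statements appear to be new.

Several ideas in the proofs are borrowed. Ergodic averages are compared with block martingales in [12]. Approximation by differences of convex functions, and its obstruction by trees, is studied in [6]. The argument on the line uses an energy increment, as regularity lemmas do [8]. Representations of $\ell_p$ distances by pairings go back to the theory of stable norms [15]. The example for (3) uses prefix hashing, as in [2], and the birthday scaling of set disjointness [4].

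Section 2 applies the theorems to the estimators of correlation dimension, and Section 3 proves them. A transfer lemma from martingales to stationary sequences is proved in the appendix.

# 2 Fluctuations of the Estimators

For a Borel function $f:[0,\infty)\to[0,1]$ put

$$Q_f(\mu)=\iint f(\|x-y\|)\,\mu(dx)\mu(dy). \tag{6}$$

An *upcrossing* of $[a,b]$ by a real sequence is a passage from a value at most $a$ to a later value at least $b$, counted as in (2). The proof of Theorem 1, part 2, gives the following.

**Corollary 1** *If $f$ is continuous with bounded support, the number $U$ of upcrossings of $[a,b]\subset(0,1)$ by $Q_f(\mu_n)$ satisfies $P(U\ge k)\le Ke^{-k/(Kd)}$. Here $d=\dim X$ and $K$ depends only on $f$ and $b-a$.*

*Example 1.* MOMENT ESTIMATORS. The estimator of order $q>0$ with truncation point $r$ considered in [18] can be written

$$\beta_n=q\left(\frac{C_n(r)}{Q_f(\mu_n)}-1\right),\qquad f(t)=\big(1-(t/r)^q\big)_+ . \tag{7}$$

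*Example 2.* LEAST SQUARE ESTIMATORS. Given radii $0<r_1<\cdots<r_m=r$, $m\ge2$, the slope fitted to the points $(\log r_i,\log C_n(r_i))$ is

$$\hat\nu_n=\sum_{i=1}^m w_i\log C_n(r_i). \tag{8}$$

The weights depend only on the radii, their sum is zero, and $w_m>0$.

**Lemma 1** *For stationary sequences in $[0,1]$, the number $U$ of upcrossings of a nondegenerate interval by either estimator satisfies $P(U\ge k)\le Ke^{-k/K}$. The constant depends only on the interval, the radii and $q$.*

**Proof:** Divide $[0,1]$ into $\lceil1/t\rceil$ equal intervals. The Cauchy–Schwarz inequality gives $C_n(t)\ge1/\lceil1/t\rceil$. In (7), moreover, $Q_f(\mu_n)\ge(1-2^{-q})C_n(r/2)$. Each estimator is therefore a uniformly continuous function of finitely many statistics covered by Theorem 2, part 1, or Corollary 1.

During an upcrossing by the estimator, one of these statistics must cross, up or down, a member of a fixed finite family of intervals in $(0,1)$. Downcrossings outnumber upcrossings by at most one, so a union bound gives the result. ∎

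**Lemma 2** *Let $\dim X\ge2$. Let $[a,b]\subset(0,q/2)$ in Example 1, or $[a,b]\subset(0,w_m\log\frac32)$ in Example 2. There is a compactly supported marginal such that, for every $k$, stationary ergodic sequences with that marginal make the estimator upcross $[a,b]$ at least $k$ times with probability arbitrarily close to $1$.*

**Proof:** Use Theorem 2, part 2, and let $\eta\to0$. At the times in (5),

$$Q_f(\mu_n)=\int_0^1C_n(ru)\,qu^{q-1}du=\tfrac12+o(1).$$

Hence $\beta_n=q(2C_n(r)-1)+o(1)$ and $\hat\nu_n=w_m\log(2C_n(r))+o(1)$. Now apply (4). ∎

**Remark 1** *Exact scaling over a known range does not restore a bound.* Put $\iota(t)=(\operatorname{dist}(t,\mathbb Z),\operatorname{dist}(t-\frac14,\mathbb Z))$. This maps $\mathbb R/\mathbb Z$ onto the boundary of a tilted square in $\ell_\infty^2$. It preserves distances along any two adjacent sides, and opposite sides are at distance $1/4$. Run the proof of Theorem 2, part 2, in $\ell_\infty^2$ with $r=1/8$, corner $(r,r)$ and $D=[0,1]^2$, and compose $h$ with $\iota\times\iota$. Distances inside the cells used there are unchanged. The resulting marginal on $\ell_\infty^4$ has $C(t;\mu)=4t^2$ for $t<1/4$. Both estimators converge to $2$, and Lemma 2 still holds.

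**Remark 2** *The uniformity over radii in Serinko's theorem has no such quantitative form, even on the line.* Apply Lemma 5 below to Lebesgue measure on $[0,1]$ and its partitions into intervals of length $10^{-j}$. Then $C(10^{-j};\mu^{(j)})=1$ and $C(10^{-j};\mu^{(j-1)})\le1/5$. So $C_n$ can make any prescribed number of successive moves of size $3/4$ in the supremum norm, with probability close to $1$.

# 3 The Proofs

Let $\mathcal M$ be the convex set of finitely supported probability measures on $X$. An *$(\epsilon,M)$-decomposition* of $Q:\mathcal M\to\mathbb R$ is a pair of convex functions $\Phi_0,\Phi_1:\mathcal M\to[0,M]$ with

$$|Q-(\Phi_1-\Phi_0)|\le\epsilon .$$

Throughout, $0<\epsilon\le1$. The first two lemmas below serve the upper bounds and the third serves the examples.

**Lemma 3** *Let $0<a<b<1$, and suppose $Q_f$ has a $((b-a)/8,M)$-decomposition with $M\ge1$. For every stationary sequence, the number $U$ of upcrossings of $[a,b]$ by $Q_f(\mu_n)$ satisfies*

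$$P(U\ge k)\le Ke^{-k/(KM)},$$

*where $K$ depends only on $b-a$.*

The proof is in the appendix. The linear dependence on $M$ is what gives the order $d$ in Theorem 1.

**Lemma 4** *Let $\Phi_0^\pi,\Phi_1^\pi$ be convex functions indexed by $\pi$, and suppose $\Phi_i=\sup_\pi\Phi_i^\pi$ takes values in $[0,M]$ for $i=0,1$. Call $\pi$ nearly optimal at $\mu$ if $\Phi_i^\pi(\mu)\ge\Phi_i(\mu)-\epsilon$ for at least one $i$. Suppose that*

$$|Q(\mu)-\Phi_1^\pi(\mu)+\Phi_0^\pi(\mu)|\le\epsilon'$$

*whenever $\pi$ is nearly optimal at $\mu$. Then $\Phi_0,\Phi_1$ form an $(\epsilon+\epsilon',M)$-decomposition of $Q$.*

**Proof:** Suprema of convex functions are convex. If $\pi$ is nearly optimal for $i=1$, then $\Phi_1-\Phi_0\le\Phi_1^\pi+\epsilon-\Phi_0^\pi\le Q+\epsilon+\epsilon'$. A nearly optimal index for $i=0$ gives the lower bound. ∎

Let $(\Omega,m)$ be a standard probability space and let $h:\Omega\to X$ be measurable. Let $\mathcal P_0,\ldots,\mathcal P_L$ be finite measurable partitions, each refining the previous one, with $\mathcal P_0$ trivial. For $\omega_0$ with law $m$, let $\mu^{(j)}$ be the image under $h$ of $m$ conditioned on the cell of $\mathcal P_j$ containing $\omega_0$.

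**Lemma 5** *For every $\epsilon$ there are a stationary ergodic Markov chain $(\omega_k)$ with marginal $m$ and times $t_L<\cdots<t_0$ such that the sequence $x_k=h(\omega_k)$ satisfies*

$$E\,|Q_f(\mu_{t_j})-Q_f(\mu^{(j)})|^2\le\epsilon$$

*for all $j$ and all Borel $f:[0,\infty)\to[0,1]$.*

**Proof:** Take a large integer $T$ and set $t_j=T^{2(L-j)+1}$. Let $J_1,J_2,\ldots$ be independent, with $P(J_k=j)$ proportional to $T^{2j}$ for $0\le j\le L$. Draw $\omega_k$ from $m$ conditioned on the cell of $\mathcal P_{J_k}$ containing $\omega_{k-1}$. Every step preserves $m$. A step with $J_k=0$ restarts the chain independently of its past, so the chain is ergodic.

Fix $j$. As $T\to\infty$, one has $t_jP(J_1<j)\to0$ and $t_jP(J_1=j)\to\infty$. Choose $k_1,\ldots,k_4$ independently and uniformly from the integers in $[0,t_j)$. With probability tending to $1$, two things hold: no step before $t_j$ has $J_k<j$, and any two of $0,k_1,\ldots,k_4$ are separated by a step with $J_k=j$.

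Condition on such indices and steps, and on $\omega_0$. The chain stays in one cell of $\mathcal P_j$, every step preserves the conditional measure of that cell, and steps with $J_k=j$ draw from it afresh. Hence $x_{k_1},\ldots,x_{k_4}$ are independent with law $\mu^{(j)}$. The mean square to be bounded is the expectation of

$$\big[f(\|x_{k_1}-x_{k_2}\|)-Q_f(\mu^{(j)})\big]\,\big[f(\|x_{k_3}-x_{k_4}\|)-Q_f(\mu^{(j)})\big].$$

This product is at most $1$ in absolute value and has conditional mean zero on the event just described. ∎

**Proof of Theorem 1:**

Let $f:[0,\infty)\to[0,1]$ be continuous and vanish beyond $s$. If $f=1$ on $[0,r]$, then $N_R$ is at most the number of upcrossings of $[a,b]$ by $Q_f(\mu_n)$. By Lemma 3, parts 1 and 2 and Corollary 1 reduce to finding decompositions of $Q_f$ with arbitrarily small error and suitable bounds $M$.

(1) Call a kernel *$M$-Hilbertian* if it has the form $\langle u(x),v(y)\rangle$ in a real Hilbert space, with $\|u\|^2,\|v\|^2\le M$. Direct sums and tensor products show that these constants add under sums of kernels and multiply under products. If $\bar u,\bar v$ are the means under $\mu$, the double integral of such a kernel is

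$$\tfrac14\|\bar u+\bar v\|^2-\tfrac14\|\bar u-\bar v\|^2, \tag{9}$$

which is a $(0,M)$-decomposition.

*Bounded sets.* The first claim is that on any ball of radius $4s$ in $\ell_p^d$, the kernel $f(\|x-y\|)$ is uniformly within $\epsilon$ of an $M_0$-Hilbertian kernel, with $M_0\ge1$ independent of $d$ and of the ball. By translation, scaling and the Weierstrass theorem, it suffices to approximate $\|x-y\|^p$ in this way on the unit ball, to arbitrary accuracy.

Fix a small $\tau>0$, and round each nonzero coordinate toward zero into $\Gamma=\{\pm(1-\tau)^j:j\ge0\}$. Each point moves by at most $\tau$, so $\|x-y\|^p$ changes by at most $p2^p\tau$. For the rounded points write

$$\|x-y\|^p=\|x\|^p+\|y\|^p+\sum_i g(x_i,y_i),\qquad g(\xi,\zeta)=|\xi-\zeta|^p-|\xi|^p-|\zeta|^p .$$

The first two terms are $1$-Hilbertian. If $|\zeta|\le\tau|\xi|$, the mean value theorem gives $|g(\xi,\zeta)|\le(p2^{p-1}+1)\tau|\xi|^p$. So the coordinates where one entry is at most $\tau$ times the other in absolute value contribute at most $(p2^p+2)\tau$ in total.

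For the remaining coordinates, define a symmetric matrix on $\Gamma$ by

$$A_{\xi\zeta}=g(\xi,\zeta)\,|\xi\zeta|^{-p/2}\quad\text{if }\tau<|\xi/\zeta|<1/\tau,$$

and $A_{\xi\zeta}=0$ otherwise. The size of its entries and the number of nonzero entries in a row are bounded in terms of $p$ and $\tau$. Hence $A$ is a bounded operator on $\ell_2(\Gamma)$. Let $(e_\xi)$ be the standard basis of that space and put $u(x)=\bigoplus_i|x_i|^{p/2}e_{x_i}$, with summand $0$ when $x_i=0$. Then $\|u(x)\|^2=\|x\|^p\le1$, and the remaining coordinates contribute $\langle u(x),(\bigoplus_iA)u(y)\rangle$. This kernel is $\|A\|$-Hilbertian, which proves the claim.

*Localization.* Put $k_0=\lceil3+3/\epsilon\rceil$ and $M_1=k_0^2M_0$. For $Z\subset X$ with $|Z|\le k_0$, let $V_Z$ be the union of the closed balls $\bar B(z,s)$, $z\in Z$. Let $Q_Z$ be the integral (6) restricted to $V_Z\times V_Z$.

Split $V_Z$ into disjoint pieces $V_z\subset\bar B(z,s)$. The kernel vanishes on $V_z\times V_{z'}$ unless $\|z-z'\|\le3s$, and in that case both pieces lie in $\bar B(z,4s)$. By the claim and (9), $Q_Z$ has an $(\epsilon,M_1)$-decomposition $\Psi_0^Z,\Psi_1^Z$. Define the convex functions

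$$\Phi_i^Z(\mu)=\Psi_i^Z(\mu)+M_1\Big(\frac3\epsilon\,\mu(V_Z)-|Z|\Big).$$

Since $Z$ may be empty, their suprema lie in $[0,M_1(1+3/\epsilon)]$.

If $Z$ is nearly optimal at $\mu$, then $|Z|\le2+3/\epsilon\le k_0-1$. Comparison with $Z\cup\{z\}$ gives, for every $z\in X$,

$$\frac{3M_1}{\epsilon}\,\mu\big(\bar B(z,s)\setminus V_Z\big)\le2M_1+\epsilon\le3M_1 .$$

So the pairs within distance $s$ that have a member outside $V_Z$ carry $\mu\times\mu$-measure at most $2\epsilon$. Therefore $|Q_f(\mu)-Q_Z(\mu)|\le2\epsilon$. Lemma 4 with $\epsilon'=3\epsilon$ yields a $(4\epsilon,M_1(1+3/\epsilon))$-decomposition of $Q_f$, and this bound does not involve $d$.

(2) Choose $\delta>0$ so that $f$ varies by at most $\epsilon$ on intervals of length $2\delta$. Take a maximal $\delta$-separated set $\{z_u\}$ in $X$ and a partition of $X$ into cells $V_u\subset\bar B(z_u,\delta)$. Put $p_u=\mu(V_u)$ and $f_{uv}=f(\|z_u-z_v\|)$. Then $Q_f$ is within $\epsilon$ of $\widetilde Q=\sum f_{uv}p_up_v$. By comparison of volumes, each row of $(f_{uv})$ has at most $\Delta=(1+2s/\delta)^d$ nonzero entries.

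Let $w_u=p_u+1/\Delta$, so that $\sum_vf_{uv}w_v\le2$. For finitely supported increments $(h_u)$, the inequality $2|h_uh_v|\le h_u^2w_v/w_u+h_v^2w_u/w_v$ gives

$$\Big|\sum_{u,v}f_{uv}h_uh_v\Big|\le2\sum_u\frac{h_u^2}{w_u}. \tag{10}$$

Define

$$\Phi_0=4\sum_u\int_0^{p_u}\log(1+\Delta t)\,dt,\qquad \Phi_1=\Phi_0+\widetilde Q .$$

The second derivative of $\Phi_0$ in the direction $(h_u)$ is $4\sum h_u^2/w_u$. By (10), both functions are convex. They lie between $0$ and $1+4\log(1+\Delta)$, which is at most $K(f,\epsilon)\,d$.

(3) Fix an integer $B$ with $B>1/a$ and $B\ge4/(1-b)$. Let $\Omega$ be the set of words of length $2L$ in the letters $1,\ldots,B$, with the uniform measure. Let $\mathcal P_j$ be the partition by the first $j$ letters. Two words *split at $j$* if their longest common prefix has length $j<2L$. Two independent words from a cell of $\mathcal P_j$ split at $j$ with probability $1-1/B$.

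For any map $h:\Omega\to X$, Lemma 5 with $\epsilon\to0$ gives

$$\mathcal N_R(X)\ge\sum_{i=0}^{L-1}P\big(C(s;\mu^{(2i+1)})<a\ \text{ and }\ C(r;\mu^{(2i)})>b\big). \tag{11}$$

The aim is therefore to place words far apart when they split at an odd level, and close together when they split at an even level.

*The max metric.* Use $B^2L^2$ coordinates $(j,u,c)$, where $j<2L$ is odd, $1\le u\le BL$ and $1\le c\le B$. Give each prefix of odd length an independent uniform label in $\{1,\ldots,BL\}$. The $(j,u,c)$ coordinate of $h(\omega)$ is $0$ unless $u$ is the label of the length $j$ prefix of $\omega$. In that case it is $r$ if the next letter of $\omega$ is $c$, and $-r$ otherwise.

Words that split at an odd level are at distance $2r>s$. Hence $C(s;\mu^{(j)})\le1/B<a$ for odd $j$.

Suppose two words split at an even level $j$. Their coordinates agree at the odd levels below $j$. At each odd level above $j$ their prefixes differ, so the labels coincide with probability $1/(BL)$. If no labels coincide, the supports at those levels are disjoint and the distance is at most $r$. Averaging over the labels gives

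$$E\,[1-C(r;\mu^{(j)})]\le\frac1B+\frac{L}{BL}\le\frac{1-b}2\qquad\text{for even }j<2L.$$

By Markov's inequality, each term of (11) averages at least $1/2$ over the labels. Some choice of labels makes the sum at least $L/2$. Thus $\mathcal N_R(\ell_\infty^d)\ge\frac12\lfloor\sqrt d/B\rfloor$, which proves (3).

*An extremal norm.* Choose $0<\theta<1$ with $r(2-2\theta)/(1+3\theta)>s$, and let $L=\lfloor\theta^2d/(8\log B)\rfloor$. Take independent uniform vectors $e_\omega\in\{\pm d^{-1/2}\}^d$, $\omega\in\Omega$. By Hoeffding's inequality, $|\langle e_\omega,e_{\omega'}\rangle|>\theta$ has probability at most $2e^{-\theta^2d/2}$ for $\omega\ne\omega'$. There are fewer than $B^{4L}/2$ pairs, so the vectors can be chosen with none of these events occurring. Define a norm on $\mathbb R^d$ by

$$\|z\|=\frac r{1+3\theta}\max\Big\{\tfrac12\|z\|_2,\ \max|\langle z,e_\omega-e_{\omega'}\rangle|\Big\},$$

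where the inner maximum runs over pairs that split at an odd level. Put $h(\omega)=e_\omega$.

Each difference $e_\omega-e_{\omega'}$ has squared Euclidean length between $2-2\theta$ and $4$. Its inner product with the difference of any other unordered pair is at most $1+3\theta$ in absolute value. So odd splits have distance greater than $s$, and even splits have distance at most $r$. Every term of (11) equals $1$, and $\mathcal N_R(X)\ge L$. ∎

**Proof of Theorem 2:**

(1) Order $\mathbb R\times\{0,1\}$ lexicographically. For $\mu\in\mathcal M$, let $\alpha$ and $\beta$ be its images under $x\mapsto(x+r,1)$ and $y\mapsto(y,0)$. They have no common atom, and

$$C(r;\mu)=1-2G(\mu),\qquad G(\mu)=\alpha\times\beta\{(\xi,\zeta):\xi<\zeta\}.$$

For a partition $\pi$ of the ordered set into intervals $I_1<\cdots<I_k$, put $A_j=\alpha(I_j)$ and $B_j=\beta(I_j)$. These are linear in $\mu$. With the conventions $0\log0=0/0=0$, define

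$$G_\pi=\sum_{i<j}A_iB_j+\frac12\sum_jA_jB_j,\qquad H_\pi=-\sum_j(A_j\log A_j+B_j\log B_j),\qquad E_\pi=\sum_j\frac{A_j^2}{A_j+B_j}.$$

The energy $E_\pi$ is convex and lies in $[0,1]$. Consider a segment in $\mathcal M$ along which $(A_j)$ and $(B_j)$ have increments $u$ and $v$. The second derivative of $G_\pi$ is at most $2\|u\|_1\|v\|_1$ in absolute value. By the Cauchy–Schwarz inequality, the second derivative of $-H_\pi$ is

$$\sum_j u_j^2/A_j+\sum_j v_j^2/B_j\ge\|u\|_1^2+\|v\|_1^2 .$$

Hence, with $\Lambda=6/\epsilon^2$, the functions

$$\Phi_i^\pi=iG_\pi-H_\pi+\Lambda E_\pi,\qquad i=0,1,$$

are convex. Their suprema are at most $\Lambda+1$, and the trivial partition shows that the suprema are nonnegative.

Let $\pi$ be nearly optimal at $\mu$. Take an interval $I$ of $\pi$ with masses $A,B$, and put $w=A+B\le2$. Cut $I$ in two, and let the lower part have masses $A',B'$ with sum $w'$. The cut raises $H_\pi$ by at most $2\log2$ and changes $G_\pi$ by at most $1/2$. Since $2\log2+\frac12+\epsilon<3$, it raises $E_\pi$ by at most $3/\Lambda$. When $0<w'<w$, the increase of $E_\pi$ is exactly

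$$\frac{(A'B-AB')^2}{w'(w-w')w}.$$

The denominator is at most $w^3/4\le w^2/2$. So every cut of $I$ satisfies

$$|A'B-AB'|\le\epsilon w/2, \tag{12}$$

the cases $w'=0$ and $w'=w$ being trivial.

Let $G_I$ be the contribution of $I\times I$ to $G$. For each atom $\zeta\in I$ of $\beta$, average $A'B-AB'$ over the cuts just below and just above $\zeta$, and then integrate against $\beta$. Both cuts have the same $A'$, whose integral is $G_I$. The average of the two values of $B'$ has integral $B^2/2$. Thus (12) gives $|BG_I-AB^2/2|\le B\epsilon w/2$, and so

$$|G_I-AB/2|\le\epsilon w/2 .$$

This also holds when $B=0$. Summing over $I$ gives $|G-G_\pi|\le\epsilon$.

By Lemma 4, $G$ has a $(2\epsilon,\Lambda+1)$-decomposition. Hence $C(r;\cdot)$ has a $(4\epsilon,2\Lambda+3)$-decomposition, and Lemma 3 applies with $f=1_{[0,r]}$.

(2) By scaling and passing to a subspace, assume that $r=1$ and $X$ is a plane. Fix a square $D\subset X$. A bounded set $\Omega'$ with normalized Lebesgue measure will be constructed, together with bounded Borel maps $Y,Y':\Omega'\to X$ satisfying $\|Y'-Y\|=1$. For a set $A$ of positive measure, let $\gamma(A)$ be the probability that $\|Y'(\omega')-Y(\omega)\|\le1$ when $\omega,\omega'$ are independent and uniform on $A$. The construction will have the following property.

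> (S) For every $\epsilon$, every Borel set $A\subset\Omega'$ of positive measure has two finite partitions. In the first, cells with $\gamma\le\epsilon$ cover all but a fraction $\epsilon$ of $A$. In the second, cells with $\gamma\ge\frac12-\epsilon$ do so.

Suppose (S) holds. Start with a finite partition $\mathcal P_1$ on whose cells $Y$ and $Y'$ each vary by less than $\eta$. Refine it repeatedly by (S), making $\gamma\ge\frac12-\epsilon$ at levels $2,4,\ldots,2k$ and $\gamma\le\epsilon$ at levels $3,5,\ldots,2k+1$. The exceptional cells have total measure at most $2k\epsilon$.

Put $\Omega=\Omega'\times\{0,1\}$, with equal weight on the two copies. Let $h=Y$ on one copy and $h=Y'$ on the other, and use the cells $A\times\{0,1\}$. The correlation integral of such a cell equals $1/2$ on $[\eta,1-\eta]$ and equals $(1+\gamma(A))/2$ at radius $1$. For small $\epsilon$, Lemma 5 at the radii $\eta$, $1-\eta$ and $1$ gives (4) and (5). The marginal does not depend on $k$ or $\eta$.

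It remains to arrange (S). In each of the two cases below, the ambient space has tilings of arbitrarily small mesh, in suitable measure preserving coordinates, such that every tile has $\gamma$ as small as desired. It has other such tilings in which every tile has $\gamma$ above any given number less than $1/2$. This suffices. As the mesh tends to zero, the tile averages of $1_A$ converge to $1_A$ in $L^1$. Most of $A$ then lies in tiles that are almost filled by $A$, and intersecting such a tile with $A$ changes $\gamma$ very little.

*Case 1: some unit vector $e$ has two distinct supporting functionals.* Call them $\phi_1,\phi_2$, so that $\|\phi_i\|=\phi_i(e)=1$. They are linearly independent, so there is a unit vector $v$ with $\phi_1(v)\phi_2(v)<0$. Let $\Omega'=D$, $Y(w)=w$ and $Y'(w)=w+e$. Tile the plane by small parallelograms with sides parallel to $e$ and $v$. Write $z=te+t'v$ for the difference of two independent uniform points of a tile.

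If the tiles are much longer in the direction $v$, then $\phi_1(z)\phi_2(z)<0$ with probability close to $1$. This forces $\|e+z\|>1$. If they are much longer in the direction $e$, then $-1\le t\le-|t'|$ with probability close to $1/2$. This forces $\|e+z\|\le1+t+|t'|\le1$. For small tiles, both probabilities depend only on the ratio of the sides.

*Case 2: every unit vector has a unique supporting functional.* Take a continuous arc of distinct unit functionals $\phi_\theta$, $0\le\theta\le1$, and unit vectors $e(\theta)$ with $\phi_\theta(e(\theta))=1$. Apart from countably many $\theta$, this vector is unique and depends continuously on $\theta$, so $e$ is Borel. For $\theta\ne\theta'$, no functional supports both $e(\theta)$ and $e(\theta')$. Consequently

$$\|2e(\theta')-e(\theta)\|\ge2-\phi_{\theta'}(e(\theta))>1,\qquad \|\tfrac12e(\theta')+\tfrac12e(\theta)\|<1. \tag{13}$$

Let $\Omega'=D\times[0,1]$, $Y(w,\theta)=w$ and $Y'(w,\theta)=w+e(\theta)$. For $\lambda\in\{1,-\frac12\}$, the change of coordinates $(w,\theta)\mapsto(z,\theta)$ with $z=w-\lambda e(\theta)$ preserves Lebesgue measure. In these coordinates,

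$$Y'(\omega')-Y(\omega)=z'-z+(1+\lambda)e(\theta')-\lambda e(\theta).$$

First divide the range of $\theta$ into short intervals. Then tile the $z$-plane by squares whose side tends to zero. By (13) and bounded convergence, $\gamma$ of each product tile tends to $0$ for $\lambda=1$ and to $1$ for $\lambda=-\frac12$. The convergence is uniform over tiles, since $\gamma$ does not depend on the position of the square. This establishes (S). ∎

# 4 Appendix

**Proof of Lemma 3:** Write $Q=Q_f$ and $\epsilon=(b-a)/8$, and let $\Phi_0,\Phi_1$ be the given decomposition.

*Martingales.* Let $(\nu_t)$ be an $\mathcal M$-valued martingale on a finite probability space, with finitely many steps. Let $D$ be the number of downcrossings of $[a+\epsilon,b-\epsilon]$ by $Q(\nu_t)$. Sum the decrements of $\Phi_1(\nu_t)-\Phi_0(\nu_t)$ over the steps during which a downcrossing is in progress. These steps are predictable. Each completed downcrossing contributes at least $4\epsilon$, and an unfinished one contributes at least $-2M$. Both $\Phi_i(\nu_t)$ are submartingales, so the expected sum is at most the expected total increase of $\Phi_0(\nu_t)$, which is at most $M$. Hence $ED\le M/\epsilon$.

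The same bound holds conditionally after any stopping time. Markov's inequality and iteration give

$$P(D\ge j\lambda)\le2^{-j},\qquad \lambda=\lceil2M/\epsilon\rceil,\quad j=0,1,\ldots \tag{14}$$

*A grid of times.* For an interval $I$ of integers, let $\mu_I$ be the empirical measure of $(x_k)_{k\in I}$. Coupling uniform choices from two intervals gives

$$|Q(\mu_I)-Q(\mu_J)|\le2\Big(1-\frac{|I\cap J|}{\max(|I|,|J|)}\Big). \tag{15}$$

Put $B=\lceil6/\epsilon\rceil$, $G=\lceil B\log(2B)\rceil$ and $g(i)=\lceil e^{i/B}\rceil$. Then $g(i')\ge Bg(i)$ whenever $i\ge0$ and $i'\ge i+G$. By (15), replacing a time $n$ with $g(\lfloor B\log n\rfloor)$ changes $Q(\mu_n)$ by at most $2/B$.

Fix a horizon $n$, and suppose a sequence has $k$ upcrossings by time $n$. Round their times to the grid. The $2k$ grid indices are distinct, since low and high values alternate. Keep the low index of upcrossings number $G,3G,5G,\ldots$ and the high index of upcrossings number $2G,4G,\ldots$. This leaves $k'=\lfloor k/(2G)\rfloor$ successive low–high pairs. Their indices lie in $[G,B\log n]$ and are at least $G$ apart.

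*Random nested blocks.* The following choices are made independently of the sequence. Toss a fair coin at each integer. Let $S$ consist of those $i\in[G,B\log n]$ that show heads after tails at the preceding $G-1$ integers. The elements $i_1<\cdots<i_T$ of $S$ are at least $G$ apart. Define

$$\ell_0=1,\qquad c_t=\lfloor g(i_t)/\ell_{t-1}\rfloor,\qquad \ell_t=c_t\ell_{t-1}.$$

Then $c_t\ge B$ and $(1-1/B)g(i_t)\le\ell_t\le g(i_t)$.

Given $S$, choose $\theta$ uniformly in $\{0,\ldots,\ell_T-1\}$. Let $I_t$ be the block of the form $[j\ell_t,(j+1)\ell_t)$ containing $\theta$. When the sequence and $S$ are fixed, $\mu_{I_T},\ldots,\mu_{I_1}$ is a martingale. Its downcrossing number $D$ therefore obeys (14).

Expand $\theta=\sum_t\theta_t\ell_{t-1}$ with $0\le\theta_t<c_t$. Given $S$, the digits are independent and uniform. Call $i_t$ *aligned* if $\theta_t<\lfloor c_t/B\rfloor$, which has probability at least $1/(2B)$. In that case $\theta$ is within $\ell_t/B$ of the left end of $I_t$, and (15) gives

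$$|Q(\mu_{I_t})-Q(\mu_{[\theta,\theta+g(i_t))})|\le4/B. \tag{16}$$

*Comparison.* By stationarity, the shifted sequence $y_j=x_{\theta+j}$ has the law of the original one and is independent of $(S,\theta)$. Condition on a realization of $(y_j)$ with $k$ upcrossings by time $n$, and form its $k'$ pairs of grid indices as above.

These indices belong to $S$ independently, each with probability $2^{-G}$, because they depend on disjoint sets of coins. So the number of pairs with both members in $S$ and aligned stochastically dominates a binomial variable with parameters $k'$ and $\kappa=(2^{G+1}B)^{-2}$. If $\kappa k'\ge8$, Chebyshev's inequality shows that there are at least $\kappa k'/2$ such pairs with probability at least $1/2$.

The rounding error and (16) total at most $6/B\le\epsilon$. The martingale runs from long blocks to short ones, so each such pair gives it a downcrossing of $[a+\epsilon,b-\epsilon]$. Letting $n\to\infty$ and using (14),

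$$P(U\ge k)\le2\cdot2^{-\lfloor\kappa k'/(2\lambda)\rfloor}\qquad\text{whenever }\kappa k'\ge8 .$$

Here $G$ and $\kappa$ depend only on $b-a$, and $\lambda\le3M/\epsilon$. The smaller values of $k$ are covered by enlarging $K$. ∎
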